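\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bdet}{B^{\mathrm{det}}}

\title{The Power of Local Differential Privacy in Accurate Polls:\\
A Phase Transition under Voter Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-election poll tells an attacker which voters to delete. Tao, Chen, Xu and Shi showed that local differential privacy (LDP) makes this attack more expensive, but their measure is maximized by a poll that reveals nothing. How much resilience is possible if the poll must still predict the winner? We answer this question, with sharp constants, over all polls whose answers are public, including fully interactive ones. Consider plurality with $n$ voters, a fixed number of candidates and margin at least $M$, and let $z$ be the normal quantile of a confidence level of at least $95\%$. There is a discontinuous transition at $M_c=(z^2n^2/2)^{1/3}$. Below $M_c$, the best poll withstands asymptotically $M\sqrt{1+M^2/(z^2n)}$ deletions and uses randomized response, while noiseless polls withstand only $M$. Above $M_c$, the best poll withstands $(1-(M_c/M)^3)n$ deletions, and a noiseless sample is optimal. The optimal cost thus jumps from order $n^{5/6}$ to order $n$, and at the same margin the benefit of local noise falls from a factor of order $n^{1/6}$ to $1$. We also determine the optimum under a prescribed privacy parameter for two candidates, and show that the jump occurs for scoring rules, Copeland, maximin and STV.
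\end{abstract}

\section{Introduction}
This paper studies polls that have two duties: to predict the winner of an election, and to give no attacker the means of overturning it. We ask how many voter deletions the best such poll can withstand.

An attacker who knows every preference can overturn a plurality election by deleting as many voters as the margin. Tao et al.~\cite{tao} proposed to obstruct this attack by collecting poll answers through a local differential privacy (LDP) mechanism. They called the resulting ratio of manipulation costs the power of LDP (PoLDP), and analyzed it for randomized response and the Laplace mechanism when the vote shares are fixed. They found that it is maximal for all privacy parameters $\epsilon$ below a threshold.

That range extends down to $\epsilon=0$, where the poll is useless. A pollster therefore needs to know how much resilience is compatible with accuracy, which mechanism attains it, and whether noise does better than simply asking fewer people. We settle these questions in the following model.

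\begin{itemize}
\item {\it Election setting:} There are $n$ voters and a fixed number $m$ of candidates. The rule is plurality, except in Section~\ref{sec:general}. The winner leads by at least $M$ votes, where $M$ may grow at any rate.
\item {\it Polling mechanism:} The pollster may question any voters, any number of times, adaptively and with any local randomization. All answers are public. At the end the pollster predicts the winner.
\item {\it Attack model:} The attacker knows the vote shares, reads the answers, and deletes at most $B$ voters. The attacker may support any losing candidate.
\end{itemize}

\smallskip
\noindent\textbf{Measuring the impact of noise at equal accuracy.}
A poll is \emph{secure} if, with probability at least $1-\alpha$, it predicts the winner and the winner survives the attack. We consider
$$\text{PoLDP}^*=\frac{\text{largest budget $B$ for which some poll is secure}}{\text{largest budget $B$ for which some noiseless poll is secure}}.$$

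\smallskip
\noindent\textbf{Our contributions.}
We determine both terms of this ratio up to a factor $1+o(1)$ (Theorem~\ref{thm:main}). Let $\alpha\le0.05$, let $z$ be the $(1-\alpha)$-quantile of the standard normal law, and let $M_c=(z^2n^2/2)^{1/3}$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Margin & Best poll & Best noiseless poll & $\text{PoLDP}^*$\\ \hline
below $M_c$ & $M\sqrt{1+M^2/(z^2n)}$ & $M$ & $\sqrt{1+M^2/(z^2n)}$\\
above $M_c$ & $(1-(M_c/M)^3)\,n$ & $(1-(M_c/M)^3)\,n$ & $1$\\ \hline
\end{tabular}
\end{center}
Local noise is thus useful exactly for margins from order $\sqrt n$ up to $M_c$. In that range randomized response among the leading candidates is optimal, and no further interaction improves on it.

For two candidates we also solve the problem under an $\epsilon$-LDP requirement, which multiplies the critical margin by $\coth(\epsilon/2)^{1/3}$ (Theorem~\ref{thm:eps}). In contrast, the mechanisms of~\cite{tao}, in which every voter answers, need a margin of order $n^{3/4}$ to be secure against a linear budget. Finally, the jump from $n^{5/6}$ to $n$ at margins of order $n^{2/3}$ occurs for every rule that depends only on vote shares and has a flat piece of decision boundary (Theorem~\ref{thm:general}).

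The proof follows the attacker's posterior bias $\mu_i$ about each voter. Accuracy is governed by $\sum_i\mu_i^2$, and the gain from an attack by the sum of the $B$ largest biases. Given a bound on the latter, the former is maximized either by learning a little about everyone or by learning as much as possible about a few voters. The transition occurs where these two maxima cross.

\smallskip
\noindent\textbf{Related works.}
Electoral control goes back to Bartholdi et al.~\cite{btt}, and its destructive form to Hemaspaandra et al.~\cite{hhr}. The closest work is~\cite{tao}, from which we take the attacker who sees vote shares and randomized reports. Cheu et al.~\cite{csu} study a different attack, in which respondents falsify their LDP reports.

Accuracy without an attacker is well studied. Bhattacharyya and Dey~\cite{bd} bound the sample size needed to predict a winner. Hillebrand et al.~\cite{hmsv} bound the margin needed to publish a winner privately, which is about $\sqrt n$ for plurality under LDP. Randomized response is due to Warner~\cite{warner}, and Kairouz et al.~\cite{kov} prove optimality properties of it at a given $\epsilon$. Ghazi and Issa~\cite{gi} add a total variation constraint and obtain a binary mechanism with erasures, which resembles our poll above the threshold. These optimality results concern a single channel under a given privacy constraint.

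Interactive protocols for gap majority and the coin problem must leak information about their inputs; see Woodruff and Zhang~\cite{wz}, Braverman et al.~\cite{bgmnw}, and Kazemi and Jog~\cite{kj}. Related bounds for interactive LDP appear in~\cite{dr,bco}. Total information leakage does not determine the manipulation cost: near $M_c$ our two optimal polls both leak $\Theta(n^{2/3})$ bits, yet they withstand polynomially different budgets.

\section{Preliminary}
The \emph{type} $t_i$ of voter $i$ is her ballot. We write $\Phi$ for the standard normal distribution function. The notation $X=O_P(a)$ means that $X/a$ is bounded in probability, and $X=o_P(a)$ that it tends to $0$ in probability. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

\begin{definition}
A \emph{poll} is a finite protocol tree. At each internal node, either the pollster publishes a fresh random value, or a specified voter publishes a message determined by the node, her type and her private random seed. The seeds are independent of each other and of the types. Each leaf carries a predicted winner.

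The poll is \emph{noiseless} if no seeds are used. It is \emph{$\epsilon$-LDP} if changing one voter's type changes the probability of each leaf by a factor of at most $e^\epsilon$.
\end{definition}

\smallskip
\noindent\textbf{Randomized Response:}
In $\rho$-RR on a set $K$, a voter reports her type with probability $\rho$, and otherwise reports a uniform element of $K$. For two types this is $\epsilon$-LDP exactly when $\rho\le\tanh(\epsilon/2)$.

\smallskip
\noindent\textbf{From Transcript to True Type:}
Suppose that only two types occur, and write them as $x_i\in\{+1,-1\}$. Let $P_0$ be the law of the poll when $x$ is uniform, and ignore nodes of $P_0$-probability zero. The next lemma is the rectangle property of communication protocols (see, e.g.,~\cite{bjks}).

\begin{lemma}\label{lem:product}
For each node $v$ there are $\mu_i=\mu_i(v)\in[-1,1]$ such that
$$\Pr[\text{reach }v\mid x]=P_0(v)\prod_i(1+\mu_ix_i).$$
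In particular, under $P_0$ and given $v$, the $x_i$ are independent with means $\mu_i$. All $\mu_i$ vanish at the root, and each step changes at most one of them. In an $\epsilon$-LDP poll $|\mu_i|\le\tanh(\epsilon/2)$, and in a noiseless poll $\mu_i\in\{-1,0,1\}$.
\end{lemma}
\begin{proof}
Let $g_i(x_i)$ be the probability that the seed of voter $i$ produces her messages on the path to $v$. Then $\Pr[\text{reach }v\mid x]$ is proportional to $\prod_ig_i(x_i)$. Set $\mu_i=(g_i(1)-g_i(-1))/(g_i(1)+g_i(-1))$. A step changes at most one $g_i$. Summing the LDP inequality over the leaves below $v$ gives $g_i(1)/g_i(-1)\in[e^{-\epsilon},e^\epsilon]$. In a noiseless poll each $g_i$ takes values in $\{0,1\}$.
\end{proof}

At each node we put $S=\sum_i\mu_i$ and $I=\sum_i\mu_i^2$.

\smallskip
\noindent\textbf{Local Limit Theorem:}
We use the following classical fact (see~\cite{pitman}). If $X$ is a sum of $n$ independent $\pm1$ variables and has variance $V$, then as $V\to\infty$,
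\begin{equation}\label{eq:llt}
\Pr[X=k]=\frac{2}{\sqrt{2\pi V}}\Big(e^{-(k-\E X)^2/(2V)}+o(1)\Big),
\end{equation}
uniformly in $k\equiv n\pmod 2$ and in the means of the summands.

\section{Formal Definition of Optimal PoLDP}
A \emph{profile} is a vector $\lambda$ such that $n\lambda_j$ voters have type $j$. Its \emph{margin} is the difference between the two highest scores. As in~\cite{tao}, the attacker knows $\lambda$ but can tell voters apart only through the poll. Formally, the types are assigned to the voters in a uniformly random order. An \emph{attack with budget $B$} maps each leaf to a set $D$ of at most $B$ voters, and may depend on $\lambda$. The winner \emph{survives} if it is the unique winner after $D$ is deleted.

\begin{definition}
A poll is \emph{$(M,B,\alpha)$-secure} if, for every profile of margin at least $M$ and every attack with budget $B$, with probability at least $1-\alpha$ the poll predicts the winner and the winner survives.
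\end{definition}

\begin{definition}
Let $B^*=B^*(n,M,\alpha)$ be the largest $B$ for which an $(M,B,\alpha)$-secure poll exists. Define $\Bdet$ and $B^\epsilon$ in the same way using only noiseless polls and only $\epsilon$-LDP polls, respectively. Set $\mathrm{PoLDP}^*=B^*/\Bdet$.
\end{definition}

These budgets are nondecreasing in $M$. Asking everyone to disclose her type shows that $M-1\le\Bdet\le B^*<n$.

\section{Computing Optimal PoLDP}
Throughout, $m\ge2$ and $\alpha\in(0,1/2)$ are fixed, $M=M(n)\le n$ tends to infinity, and
$$z=\Phi^{-1}(1-\alpha),\qquad M_c=(z^2n^2/2)^{1/3}.$$

\begin{theorem}\label{thm:main}
Suppose that $m=2$ or $\alpha\le0.05$.
\begin{enumerate}
\item[(i)] If $\limsup M/M_c<1$, then
$$B^*=(1+o(1))\,M\sqrt{1+\frac{M^2}{z^2n}}\qquad\text{and}\qquad\Bdet=(1+o(1))\,M.$$
\item[(ii)] If $\liminf M/M_c>1$, then both $B^*$ and $\Bdet$ equal $\big(1-(M_c/M)^3+o(1)\big)\,n$.
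\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:eps}
Let $m=2$, fix $\epsilon>0$, and suppose that $\liminf M/\sqrt n>z/\sinh(\epsilon/2)$. Then the statements about $B^*$ in Theorem~\ref{thm:main} hold for $B^\epsilon$, with $M_c$ replaced everywhere by $\coth(\epsilon/2)^{1/3}M_c$.
\end{theorem}

We prove the two theorems together. Let $\theta=1$ for Theorem~\ref{thm:main} and $\theta=\tanh(\epsilon/2)$ for Theorem~\ref{thm:eps}, and put
$$M_\theta=\theta^{-1/3}M_c,\qquad\rho_0=\Big(1+\frac{M^2}{z^2n}\Big)^{-1/2},\qquad J_0=n\rho_0^2=\frac{z^2n^2}{z^2n+M^2}.$$
We may pass to subsequences, so we assume that $M/M_\theta\to\kappa\ne1$ and $M/\sqrt n\to c$, where $\kappa,c\in[0,\infty]$. If $\kappa<\infty$, then $J_0=\Omega(n^{2/3})$ and
\begin{equation}\label{eq:kappa}
\frac{2\theta M}{J_0}=\frac{2\theta M}{n}+\Big(\frac{M}{M_\theta}\Big)^3\longrightarrow\kappa^3.
\end{equation}
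The proof has three parts.
\begin{itemize}
\item Section~\ref{sec:two} gives a central limit theorem for arbitrary polls, and bounds $I$ at nodes that offer the attacker no good set to delete.
\item Section~\ref{sec:upper} turns these facts into an attack on every poll.
\item Section~\ref{sec:lower} constructs polls that match the attack.
\end{itemize}

\subsection{Two Properties of the Posterior Biases}\label{sec:two}
The first proof uses the product device of Salem and Zygmund~\cite{sz} and McLeish~\cite{mcleish}.

\begin{lemma}\label{lem:clt}
At the random leaf of any poll, $\E_0S^2=\E_0I$. If $J\to\infty$ and $J\le I\le J+1$ at every leaf, then under $P_0$ the variable $S/\sqrt J$ converges in law to a standard normal variable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:product}, $\prod_j(1+u\mu_j)$ is the conditional expectation of $\prod_j(1+ux_j)$ given the leaf. Hence
\begin{equation}\label{eq:mult}
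\E_0\prod_j(1+u\mu_j)=1\qquad\text{for all }u\in\mathbb C.
\end{equation}
The coefficient of $u^2$ gives the first statement. For the second, fix $u\in\mathbb R$. Since $\sum_j|\mu_j|^3\le I$, expanding the logarithm gives
$$\prod_j\big(1+\mathrm{i}u\mu_j/\sqrt J\big)=\exp\big(\mathrm{i}uS/\sqrt J+u^2/2+O(J^{-1/2})\big)$$
uniformly over the leaves. By Eq~\eqref{eq:mult}, $\E_0e^{\mathrm{i}uS/\sqrt J}\to e^{-u^2/2}$.
\end{proof}

The next inequality causes the transition. Its proof starts as that of the Bhatia--Davis variance bound~\cite{bhatia}.

\begin{lemma}\label{lem:extremal}
Let $1\le B\le n/2$ and $\mu\in[-\theta,\theta]^n$, where $\theta\le1$. If $|\sum_{i\in D}\mu_i|\le L$ for every set $D$ of size $B$, then
$$I\le\max\{2\theta L,\;nL^2/B^2\}+2|S|.$$
\end{lemma}
\begin{proof}
Assume $\mu_1\ge\dots\ge\mu_n$, and let $a=\mu_B$ and $b=-\mu_{n-B+1}$. Then $a+b\ge0$ and $a,b\le L/B$. The product $(\mu_i-a)(\mu_i+b)$ is at most $(\theta+b)(\mu_i-a)$ for $i\le B$, at most $(\theta+a)(-\mu_i-b)$ for $i>n-B$, and at most $0$ otherwise. Summing over $i$,
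$$I+(b-a)S-nab\le(\theta+b)(L-Ba)+(\theta+a)(L-Bb).$$
Let $u=(a+b)/2\in[0,L/B]$. Since $ab\le u^2$ and $|a-b|\le2$,
$$I-2|S|\le(n-2B)u^2+2u(L-\theta B)+2\theta L.$$
The right side is convex in $u$. It equals $2\theta L$ at $u=0$ and $nL^2/B^2$ at $u=L/B$.
\end{proof}

\subsection{Upper Bounding the Manipulation Cost}\label{sec:upper}
If $\kappa=\infty$, the bound $B^*<n$ suffices. So let $M=O(n^{2/3})$. We use profiles in which only two candidates, called $+1$ and $-1$, receive votes. For $\sigma\in\{+1,-1\}$ define a law $P_\sigma$ as follows.
\begin{itemize}
\item If $c=\infty$, the $x_i$ are independent with mean $\sigma\phi$, where $\phi=(M+n^{1/4}M^{1/2})/n$.
\item If $c<\infty$, $P_\sigma$ is $P_0$ conditioned on $\sum_ix_i=\sigma M'$, where $M'\in\{M,M+1\}$ has the parity of $n$.
\end{itemize}
In both cases $P_\sigma$ is a mixture of uniformly ordered profiles, and with high probability
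\begin{equation}\label{eq:margin}
M\le\sigma\sum_ix_i\le(1+o(1))M.
\end{equation}

Let $B=\beta n$ be a budget with $\limsup\beta<1$, and with $B=O(M)$ if $c<\infty$. Fix $\eta\in(0,1/2)$ and put
$$J=(1-\eta)J_0,\qquad L=(1+\eta)(1-\beta)M.$$
A node is \emph{$\sigma$-exposed} if $\sigma\sum_{i\in D}\mu_i>L$ for some set $D$ of size $B$. It is \emph{exposed} if this holds for some $\sigma$.

\begin{lemma}\label{lem:attack}
Suppose that, for large $n$, every node with $I\ge J$ and $|S|\le J^{2/3}$ is exposed. Then there are a sign $\sigma$ and an attack with budget $B$ such that
$$P_\sigma\Big[\text{the prediction is not }\sigma,\ \text{ or }\ \sigma\sum_{i\notin D}x_i<0\Big]\ge\Phi\big(-z\sqrt{1-\eta}\big)-o(1).$$
In particular, the poll is not $(M,B,\alpha)$-secure for large $n$.
\end{lemma}

\begin{proof}
Define the \emph{stopped poll} by cutting every branch at its first node that is exposed or has $I\ge J$. A step increases $I$ by at most $1$, so its leaves have $I\le J+1$. Define the \emph{extended poll} by continuing from each stopped leaf with $I<J$: voters disclose their types one at a time until $I\ge J$. This terminates, because full disclosure gives $I=n$. Lemma~\ref{lem:clt} applies to the extended poll. On its leaves let $\Lambda_\sigma(v)=P_\sigma(v)/P_0(v)$.

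\begin{claim}\label{cl:test}
We have $\E_0\Lambda_\sigma^2=O(1)$ and $\liminf\frac12\E_0\min\{\Lambda_+,\Lambda_-\}\ge\Phi(-z\sqrt{1-\eta})$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:test}]
Let $G$ be standard normal and let $\zeta=z\sqrt{1-\eta}$.

Suppose that $c=\infty$. Then $\phi\to0$ and $\phi^2J\to\zeta^2$. By Lemma~\ref{lem:product},
$$\Lambda_\sigma=\prod_i(1+\sigma\phi\mu_i)=\exp\big(\sigma\phi S-\phi^2I/2+O(\phi^3I)\big).$$
By Lemma~\ref{lem:clt}, the pair $(\Lambda_+,\Lambda_-)$ converges in law to $(e^{\zeta G-\zeta^2/2},e^{-\zeta G-\zeta^2/2})$. Half the expected minimum of this pair is $\Phi(-\zeta)$, and Fatou's lemma gives the lower bound. For the second moment, use $(1+y)^2\le(1+2y)e^{2y^2}$ for $|y|\le1/4$. With Eq~\eqref{eq:mult} it gives $\E_0\Lambda_\sigma^2\le e^{2\phi^2(J+1)}=O(1)$.

Suppose that $c<\infty$. Then $J/n\to\tau=(1-\eta)z^2/(z^2+c^2)<1$, and
$$\Lambda_\sigma(v)=\frac{P_0[\sum_ix_i=\sigma M'\mid v]}{P_0[\sum_ix_i=\sigma M']}.$$
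Given $v$, the sum has mean $S$ and variance $n-I=\Omega(n)$. By Eq~\eqref{eq:llt}, $\Lambda_\sigma$ is uniformly bounded. By Eq~\eqref{eq:llt} and Lemma~\ref{lem:clt}, the two variables $\Lambda_\sigma$ converge jointly in law to
$$\frac1{\sqrt{1-\tau}}\exp\Big(\frac{c^2}2-\frac{(\sqrt\tau G-\sigma c)^2}{2(1-\tau)}\Big).$$
This is the density of $N(\sigma c\sqrt\tau,1-\tau)$ with respect to $N(0,1)$, evaluated at $G$. Half the expected minimum of the two limits is therefore $\Phi(-c\sqrt{\tau/(1-\tau)})$. Finally, $c^2\tau/(1-\tau)=\zeta^2c^2/(c^2+\eta z^2)\le\zeta^2$.
\end{proof}

Under $P_\sigma$, the attacker reads the transcript only up to the stopped leaf. If that leaf is $\sigma$-exposed, the attacker deletes a set $D$ witnessing this. Otherwise nobody is deleted.

\begin{claim}\label{cl:win}
The $P_\sigma$-probability that the stopped leaf is $\sigma$-exposed and $\sigma\sum_{i\notin D}x_i\ge0$ is $o(1)$.
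\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:win}]
Suppose that $c=\infty$. Given a $\sigma$-exposed leaf, the $x_i$ are independent under $P_\sigma$. With $\nu_i=\sigma\mu_i$, the conditional mean of $\sigma x_i$ is
$$\frac{\nu_i+\phi}{1+\phi\nu_i}=\nu_i+\frac{\phi(1-\nu_i^2)}{1+\phi\nu_i}\ge\nu_i+\phi-\phi\nu_i^2-\phi^2.$$
Here $\phi I=O(n/M)=o(M)$ and $\phi^2n=o(M)$. So $\sigma\sum_{i\in D}x_i$ has conditional mean at least
$$L+\phi B-o(M)\ge\big(1+\eta(1-\beta)-o(1)\big)M,$$
and conditional variance at most $n=o(M^2)$. Chebyshev's inequality and Eq~\eqref{eq:margin} prove the claim.

Suppose that $c<\infty$, so that $L=(1+\eta-o(1))M$. Let $F$ be the event that the stopped leaf is $\sigma$-exposed and $\sigma\sum_{i\in D}x_i\le(1+\eta/2)M$. By Chebyshev's inequality, $P_0(F)=O(B/M^2)=o(1)$. Under $P_0$, given the leaf and the types in $D$, the other types are independent with total variance at least $n-I-B=\Omega(n)$. By Eq~\eqref{eq:llt},
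$$P_0\Big[F,\ \sum_ix_i=\sigma M'\Big]=O\big(P_0(F)/\sqrt n\big),\qquad P_0\Big[\sum_ix_i=\sigma M'\Big]=\Omega(1/\sqrt n).$$
Hence $P_\sigma(F)=o(1)$, which proves the claim.
\end{proof}

Call a stopped leaf \emph{atypical} if $|S|>J^{2/3}$. By the first part of Lemma~\ref{lem:clt}, such leaves have total $P_0$-probability at most $(J+1)/J^{4/3}=o(1)$. By Claim~\ref{cl:test} and the Cauchy--Schwarz inequality, they also have probability $o(1)$ under $P_+$ and $P_-$. By hypothesis, every other stopped leaf is exposed or is a leaf of the original poll.

We now guess the sign from the stopped leaf. At an exposed leaf, choose a sign for which it is exposed and guess the opposite sign. At an unexposed leaf of the original poll, guess its prediction if that is $+1$ or $-1$. Elsewhere guess arbitrarily. The guess is a function of the extended leaf, so its average error under $P_+$ and $P_-$ is at least $\frac12\E_0\min\{\Lambda_+,\Lambda_-\}$. By Claim~\ref{cl:test}, it errs with probability at least $\Phi(-z\sqrt{1-\eta})-o(1)$ under some $P_\sigma$. At a leaf that is not atypical, an error means that the leaf is $\sigma$-exposed or that the original prediction is wrong. Claim~\ref{cl:win} now gives the stated bound.

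Since $\Phi(-z\sqrt{1-\eta})>\alpha$, Eq~\eqref{eq:margin} and averaging give a fixed profile of margin at least $M$ on which the poll fails with probability greater than $\alpha$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:eps}]
We check the hypothesis of Lemma~\ref{lem:attack} in three cases. By Lemma~\ref{lem:product}, all nodes have $|\mu_i|\le\theta$.

\emph{The case $\kappa<1$.} Fix $\gamma>0$ and let $B=\lceil(1+\gamma)M/\rho_0\rceil$. This is $O(n^{5/6})$, and it is $O(M)$ if $c<\infty$. By Eq~\eqref{eq:kappa},
$$2\theta L\le(1+\eta)(\kappa^3+o(1))J_0,\qquad\frac{nL^2}{B^2}\le\Big(\frac{1+\eta}{1+\gamma}\Big)^2J_0.$$
For small $\eta$, both are at most $(1-2\eta)J_0$. By Lemma~\ref{lem:extremal}, an unexposed node with $|S|\le J^{2/3}$ has $I\le(1-2\eta)J_0+2J^{2/3}<J$.

\emph{The case $\kappa<1$ for noiseless polls.} Fix $\gamma>0$ with $(1+\gamma)\kappa^3<1$, and let $B=\lceil(1+\gamma)M\rceil$. For small $\eta<\gamma$, Eq~\eqref{eq:kappa} gives $J\ge2B$. At a node with $I\ge J$, at least $B$ of the $\mu_i$ equal the same sign. The node is exposed because $B>L$.

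\emph{The case $1<\kappa<\infty$.} Fix $\beta_0\in(1-\kappa^{-3},1)$ and let $B=\lceil\beta_0n\rceil$. Both $L$ and $J_0$ are $\Theta(n^{2/3})$. Consider an unexposed node with $|S|\le J^{2/3}$. If $B\le n/2$, apply Lemma~\ref{lem:extremal} directly. Otherwise take complements, and apply it with $n-B$ in place of $B$ and $L+|S|$ in place of $L$. In both cases the second term of the maximum is $O(n^{1/3})$, so
$$I\le2\theta L+o(J_0)=\big((1+\eta)(1-\beta_0)\kappa^3+o(1)\big)J_0.$$
This is less than $J$ for small $\eta$.

Letting $\gamma\downarrow0$ and $\beta_0\downarrow1-\kappa^{-3}$ gives the upper bounds.
\end{proof}

\subsection{Lower Bounding the Manipulation Cost}\label{sec:lower}
To prove security for large $n$, we take any sequence of profiles of margin at least $M$ and any sequence of attacks, and show that the failure probability has upper limit below $\alpha$. Let $a$ be the winner. When a rival $b$ is fixed, write $w(t)=\one[t=a]-\one[t=b]$. Deleting $D$ reduces the lead of $a$ over $b$ by $\sum_{i\in D}w(t_i)$.

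Each poll below divides the voters into $O(1)$ \emph{classes}. Members of a class were asked the same question, or none, and gave the same answer.

\begin{lemma}\label{lem:class}
Let $w$ be any bounded function of the type. Let $N_y$ be the size of class $y$, let $W_y$ be the sum of $w$ over the class, and let $d_y$ be the number of its members in $D$. For every attack with budget $B$,
$$\sum_{i\in D}w(t_i)=\sum_{y:\,N_y>0}d_y\frac{W_y}{N_y}+O_P(\sqrt B).$$
\end{lemma}
\begin{proof}
Permuting the types within a class changes neither their prior probability nor the likelihood of the transcript. Condition on the transcript and on the type counts of every class. The deleted types in each class are then a uniform sample without replacement. So the left side has the stated conditional mean, and conditional variance $O(B)$.
\end{proof}

The next inequality will show that a race between two candidates is the hardest case.

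\begin{lemma}\label{lem:union}
If $k=2$, or if $k\ge3$ and $\alpha\le0.05$, then $(k-1)\,\Phi(-z\sqrt{k/2})\le\alpha$.
\end{lemma}
\begin{proof}
For $k=2$ this is an equality. For $k=3$, the ratio $\Phi(-z\sqrt{3/2})/\Phi(-z)$ decreases in $z>0$, because the normal hazard rate increases. At $\alpha=0.05$ the ratio is below $\Phi(-2)/0.05<1/2$. For $k\ge4$, the function $\Phi(-y)e^{y^2/2}$ decreases and $z^2>2.7$. So the left side is at most $\alpha(k-1)e^{-2.7(k-2)/4}<\alpha$.
\end{proof}

\begin{proof}[Proof of the lower bounds for $\kappa>1$]
By monotonicity in $M$ we may assume $\kappa<\infty$. Fix $\beta_0>0$ and $\eta>0$ with $\beta_0+(1+\eta)\kappa^{-3}<1$, and let $B=\lfloor\beta_0n\rfloor$. The first
$$s=\big\lceil(1+\eta)z^2n^2/(\theta M)^2\big\rceil=\Theta(n^{2/3})$$
voters answer by $\theta$-RR on the set of candidates, and the poll predicts the most frequent report. It is noiseless in Theorem~\ref{thm:main} and $\epsilon$-LDP in Theorem~\ref{thm:eps}. Note that $\theta s/2=((1+\eta)\kappa^{-3}+o(1))M$.

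\emph{Survival.} Fix a rival $b$ and let $\Delta=n(\lambda_a-\lambda_b)\ge M$. The class of unasked voters has average $w$ equal to $\Delta/n+O_P(\sqrt s/n)$. For the class reporting $y$,
$$\E W_y\le s\theta\lambda_a\one[y=a]+\frac{s\Delta}{mn},\qquad W_y=\E W_y+O_P(\sqrt s).$$
We also have $d_yW_y/N_y\le\max\{W_y,0\}$ and $2\lambda_a\le1+\Delta/n$. By Lemma~\ref{lem:class}, the attack reduces the lead by at most
$$\beta_0\Delta+\frac{\theta s}2+\frac{2s\Delta}{n}+O_P(\sqrt n)\le\big(\beta_0+(1+\eta)\kappa^{-3}+o_P(1)\big)\Delta.$$
Thus $a$ survives with high probability.

\emph{Prediction.} Pass to a subsequence on which $\lambda$ converges and $a$ is constant. Let $k$ candidates share the largest limiting frequency. Every other candidate receives fewer reports than $a$ with high probability, which settles the case $k=1$. A sample of size $s$ without replacement is within total variation distance $O(ms/n)=o(1)$ of an independent sample~\cite{df}, so we may treat the reports as independent.

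Let $b\ne a$ be one of the $k$ leaders. The value of $w$ on one report has mean $\theta\Delta/n\to0$. Its second moment is $1$ if $m=2$, and $\lambda_a+\lambda_b$ if $\theta=1$. Its variance therefore tends to a limit in $[2/m,2/k]$. By the central limit theorem, $b$ receives at least as many reports as $a$ with probability at most $\Phi(-z\sqrt{(1+\eta)k/2})+o(1)$. By the union bound and Lemma~\ref{lem:union}, the failure probability has upper limit below $\alpha$.

Since $\beta_0$ can be arbitrarily close to $1-\kappa^{-3}$, the bound follows.
\end{proof}

\begin{proof}[Proof of the lower bounds for $\kappa<1$]
We already know that $\Bdet\ge M-1$. Fix a small $\gamma>0$, and let
$$B=\lfloor(1-\gamma)M/\rho_0\rfloor,\qquad\rho=(1+\gamma)\rho_0.$$
If $B<M$, full disclosure is secure. So assume $B\ge M$. Then $\rho_0\le1-\gamma$, which gives $M=\Omega(\sqrt n)$ and $\rho\le1-\gamma^2$. The hypothesis of Theorem~\ref{thm:eps} says that $\limsup\rho_0<\theta$. In that setting, a small $\gamma$ ensures both $B\ge M$ and $\rho\le\theta$. We will use
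\begin{equation}\label{eq:B}
\rho B\le(1-\gamma^2)M,\qquad B=O(Mn^{1/6})=O(n^{5/6}).
\end{equation}

\emph{The poll.} If $m=2$, let $K$ consist of both candidates. If $m>2$, a pilot group of $\lceil n^{1/4}\rceil$ voters disclose their types, and $K$ consists of the candidates whose pilot frequency is within $\delta=n^{-1/10}$ of the largest. Every voter outside the pilot answers by $\rho$-RR on $K$ if her type is in $K$, and answers $\bot$ otherwise. The poll predicts the most frequent of these reports in $K$. In the setting of Theorem~\ref{thm:eps} it is $\epsilon$-LDP.

The pilot frequencies have error $O_P(n^{-1/8})=o_P(\delta)$. So for $m>2$, with high probability $a\in K$, every member of $K$ trails $a$ by at most $2\delta n$, and every other candidate trails by at least $\delta n/2>B$. Condition on a pilot outcome with these properties. Only rivals in $K$ matter, so assume $k=|K|\ge2$.

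Let $h_j$ be the number of voters of type $j$ outside the pilot, and let $N=\sum_{j\in K}h_j=\Omega(n)$. Fix $b\in K\setminus\{a\}$ and let $\Delta=h_a-h_b\ge(1-o(1))M$. Both for $m=2$ and for $m>2$,
\begin{equation}\label{eq:h}
1\le\frac{kh_a}{N}\le1+o(1)+\frac\Delta N,\qquad h_a+h_b=(2+o(1))\frac Nk.
\end{equation}

\emph{Survival.} The class $\bot$ has $W_\bot=0$. For $y\in K$,
$$\E N_y=\rho h_y+(1-\rho)\frac Nk=\Omega(n),\qquad\E W_y=\rho h_yw(y)+(1-\rho)\frac\Delta k,$$
and both variables are within $O_P(\sqrt n)$ of their means. For $y\ne a$ we have $\E W_y/\E N_y\le\Delta/N$. By Eq~\eqref{eq:h}, $\E W_a/\E N_a\le(1+o(1))\rho+2\Delta/N$. By Lemma~\ref{lem:class} and Eq~\eqref{eq:B}, the attack reduces the lead outside the pilot by at most
$$(1+o(1))\rho B+\frac{2B\Delta}N+O_P\Big(\frac B{\sqrt n}+\sqrt B\Big)\le\big(1-\gamma^2+o_P(1)\big)\Delta.$$
The pilot has only $o(M)$ voters, so $a$ survives with high probability.

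\emph{Prediction.} Given the types, $N_a-N_b$ is a sum of independent bounded variables with mean $\rho\Delta$. By Eq~\eqref{eq:h}, its variance is
$$(\rho-\rho^2)(h_a+h_b)+(1-\rho)\frac{2N}k=\big(1-\rho^2+o(1)\big)\frac{2N}k=\Omega(n).$$
The definition of $\rho_0$ gives $\rho_0M/\sqrt{n(1-\rho_0^2)}=z$. So the mean is at least $(1+\gamma-o(1))z\sqrt{k/2}$ standard deviations. By the central limit theorem, the union bound and Lemma~\ref{lem:union}, the failure probability has upper limit below $\alpha$.

Letting $\gamma\downarrow0$ completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:eps}.
\end{proof}

\section{Property of Optimal Polls}
We now compare the optimum with the mechanisms of~\cite{tao}, and then turn to other voting rules.

\subsection{Two Candidates}
For $m=2$, both mechanisms in~\cite{tao} amount to having all voters answer by $\rho$-RR for some $\rho$. The proof above shows that this is optimal below $M_c$ when $\rho$ is slightly larger than $\rho_0$. For $\sqrt n\ll M$, the corresponding privacy parameter is $\epsilon\approx2z\sqrt n/M$. Above $M_c$ these mechanisms can be far from optimal.

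\begin{observation}
Let $m=2$ and $\sqrt n\ll M\ll n^{3/4}$. If all voters answer by $\rho$-RR, for any $\rho=\rho(n)$, and the poll is $(M,B,\alpha)$-secure, then $B\le(1+o(1))M^2/(z\sqrt n)=o(n)$.
\end{observation}
\begin{proof}
Use the independent laws $P_\sigma$ of Section~\ref{sec:upper}, for which Eq~\eqref{eq:margin} still holds. The reports are independent signs of mean $\sigma\rho\phi$, and majority minimizes the average error in guessing $\sigma$. By the central limit theorem, accuracy requires $\rho\phi\sqrt n\ge z-o(1)$. Fix $\gamma>0$ and delete $\lceil(1+\gamma)M/\rho\rceil=o(n)$ voters who reported $\sigma$. For each of them, $\sigma x_i$ has conditional mean $(\rho+\phi)/(1+\rho\phi)\ge\rho$. The lead falls by at least $(1+\gamma)M-O_P(\sqrt n)$, so the attack succeeds with high probability.
\end{proof}

For $n^{2/3}\ll M\ll n^{3/4}$, Theorem~\ref{thm:eps} gives $B^\epsilon=n-o(n)$ for every fixed $\epsilon$. The gain comes from asking only a sample of the voters.

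\subsection{General Voting Rules}\label{sec:general}
Let the types now be the $d=m!$ rankings. A rule $r$ maps each frequency vector $\lambda$ in the simplex to one candidate. The margin of $\lambda$ is
$$n\cdot\inf\{\|\lambda-\lambda'\|_1:r(\lambda')\ne r(\lambda)\},$$
which agrees with the earlier definition for plurality. The winner survives if some voters remain and $r$ has the same value on their frequency vector.

We say that $r$ has a \emph{flat boundary} if there are an interior point $\lambda^0$, a nonzero vector $w$ with $\langle w,\lambda^0\rangle=0$, and candidates $a\ne b$ with the following property. In a neighborhood of $\lambda^0$, the winner is $a$ when $\langle w,\lambda\rangle>0$ and is $b$ when $\langle w,\lambda\rangle<0$.

Suppose that $r$ is constant on each open cell of a finite hyperplane arrangement, and that two cells have different winners. Then two adjacent cells have different winners, and their common facet is a flat boundary. This covers nontrivial scoring rules, Copeland, maximin, ranked pairs and STV, with fixed tie-breaking (see~\cite{xc,mpr}).

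\begin{theorem}\label{thm:general}
Fix a rule with a flat boundary and $\alpha\in(0,1/2)$. There are constants $c_1,c_2>0$ such that the following hold when $M/\sqrt n\to\infty$.
\begin{enumerate}
\item[(i)] If $M\le c_1n^{2/3}$, then $B^*=\Theta(M^2/\sqrt n)$.
\item[(ii)] If $M\ge c_2n^{2/3}$, then $B^*\ge\Bdet\ge\lfloor n/2\rfloor$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The upper bound in (i).} Scale $w$ so that $|w(t)|\le1/2$ for all rankings $t$. Let $q=\sum_t\lambda^0_tw(t)^2\in(0,1/4]$ and $M_2=\lceil M/q\rceil$. Choose $c_1$ so that $\limsup M_2/M_c<1$.

Given a poll for $r$, build a poll for two types as follows. A voter of type $x_i$ uses her seed to draw a ranking $t_i$ with probabilities $\lambda_t^0(1+x_iw(t))$, and then follows the given poll. The predictions $a$ and $b$ are read as $+1$ and $-1$. Apply the case $\kappa<1$ of Section~\ref{sec:upper}, with margin $M_2$ and $\theta=\gamma=1$. It gives a sign $\sigma$ and an attack with budget $B=O(M^2/\sqrt n)=o(n)$ that satisfy the conclusion of Lemma~\ref{lem:attack}. This attack depends only on the transcript, so it is also an attack on the given poll.

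Under $P_\sigma$, the rankings are independent with probabilities $\lambda^0_t(1+\sigma\phi w(t))$, where $\phi=(1+o(1))M_2/n$. Their frequency vector $\lambda$ tends to $\lambda^0$ in probability, and
\begin{equation}\label{eq:total}
\sigma\sum_iw(t_i)=(q+o_P(1))M_2.
\end{equation}
The $\ell_1$ distance from $\lambda$ to the hyperplane is at least $2|\langle w,\lambda\rangle|$. So with high probability the winner corresponds to $\sigma$ and the margin is at least $M$.

The transcript depends on $x$ only through the rankings. Given the rankings and the transcript, the $x_i$ are therefore independent, with means
$$\frac{w(t_i)+\sigma\phi}{1+\sigma\phi w(t_i)}=w(t_i)+O(\phi).$$
Consequently,
$$\sum_{i\in D}w(t_i)=\sum_{i\in D}x_i+O(\phi B)+O_P(\sqrt n)=\sum_{i\in D}x_i+o_P(M_2).$$
Suppose that $\sigma\sum_{i\notin D}x_i<0$. Outside an event of probability $o(1)$, Eq~\eqref{eq:margin} then gives $\sigma\sum_{i\in D}w(t_i)\ge(1-o(1))M_2$. This exceeds the total in Eq~\eqref{eq:total}, so the remaining frequency vector lies on the other side of the hyperplane. It is still close to $\lambda^0$, because $B=o(n)$. Hence the winner changes. Averaging gives a profile of margin at least $M$ on which the poll fails with probability greater than $\alpha$.

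\emph{The lower bound in (i).} Let $h_D$ be the vector of type counts in $D$. If $|D|\le n/2$, the remaining frequency vector $\lambda'$ satisfies
\begin{equation}\label{eq:shift}
n\|\lambda'-\lambda\|_1\le2\big\|h_D-|D|\lambda\big\|_1.
\end{equation}
Let all voters answer by $\rho$-RR on the rankings, with $\rho=4\sqrt{dn}/(\alpha M)=o(1)$. The unbiased estimate $\hat\lambda_y=(N_y/n-(1-\rho)/d)/\rho$ satisfies
$$\E\|\hat\lambda-\lambda\|_1\le\frac{\sqrt{d/n}}{\rho}=\frac{\alpha M}{4n}.$$
Predict the winner at a point of the simplex nearest to $\hat\lambda$ in $\ell_1$. This at most doubles the estimation error, so by Markov's inequality the prediction is wrong with probability at most $\alpha/2$.

The expected type counts of class $y$ are proportional to a mixture of $\lambda$ and the point mass at $y$, in which the point mass has weight at most $d\rho/(1-\rho)$. Each class therefore has a frequency vector within $3d\rho+O_P(n^{-1/2})$ of $\lambda$. Let $B=\lfloor M/(12d\rho)\rfloor=\Theta(M^2/\sqrt n)$. By Lemma~\ref{lem:class} and Eq~\eqref{eq:shift},
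$$n\|\lambda'-\lambda\|_1\le6d\rho B+O_P(\sqrt n)\le M/2+o_P(M).$$
The winner survives with high probability.

\emph{Part (ii).} Let $s=\lfloor M/8\rfloor$ voters disclose their rankings, and predict the winner of the sample. The sample frequencies have expected $\ell_1$ error at most $\sqrt{d/s}$. The prediction is thus wrong with probability at most $(n/M)\sqrt{d/s}$, which is below $\alpha/2$ when $c_2$ is large. The unasked voters have frequency vector $\lambda+O_P(\sqrt s/n)$. For $|D|\le n/2$, Lemma~\ref{lem:class} and Eq~\eqref{eq:shift} give $n\|\lambda'-\lambda\|_1\le4s+O_P(\sqrt n)\le M/2+o_P(M)$. Again the winner survives with high probability.
\end{proof}

\section{Discussion}
To illustrate the leading terms, take $n=10^8$, as in the experiments of~\cite{tao}, and $\alpha=0.05$. Then $M_c\approx238{,}000$, a lead of about $0.24\%$. Just below this margin, the formula in Theorem~\ref{thm:main} gives about $3.5$ million deletions. At a margin of $300{,}000$ it gives about $50$ million.

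The upper bounds use the assumption that the attacker sees who gave each answer. They do not apply when a trusted curator or an anonymous channel hides this information. Within the model, we have not determined the cost in the window $M=(1+o(1))M_c$, the sharp constants for rules other than plurality, or the analogue of Theorem~\ref{thm:eps} for $m\ge3$.

\section{Conclusion}
We have determined how many voter deletions an accurate public poll can withstand under plurality. Below the critical margin $(z^2n^2/2)^{1/3}$, the pollster should ask everyone and add as much noise as accuracy permits. Above it, the pollster should ask as few voters as accuracy permits, and local noise brings no asymptotic gain.

\begin{thebibliography}{99}\small
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68, 2004.
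\bibitem{bco} L. P. Barnes, W.-N. Chen and A. \"Ozg\"ur. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
\bibitem{btt} J. Bartholdi III, C. Tovey and M. Trick. How hard is it to control an election? \emph{Math. Comput. Modelling}, 16, 1992.
\bibitem{bhatia} R. Bhatia and C. Davis. A better bound on the variance. \emph{Amer. Math. Monthly}, 107, 2000.
\bibitem{bd} A. Bhattacharyya and P. Dey. Predicting winner and estimating margin of victory in elections using sampling. \emph{Artificial Intelligence}, 296, 2021.
\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.
\bibitem{csu} A. Cheu, A. Smith and J. Ullman. Manipulation attacks in local differential privacy. In \emph{IEEE S\&P}, 2021.
\bibitem{df} P. Diaconis and D. Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8, 1980.
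\bibitem{dr} J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.
\bibitem{gi} E. Ghazi and I. Issa. Total variation meets differential privacy. arXiv:2311.01553, 2023.
\bibitem{hhr} E. Hemaspaandra, L. Hemaspaandra and J. Rothe. Anyone but him: The complexity of precluding an alternative. \emph{Artificial Intelligence}, 171, 2007.
\bibitem{hmsv} Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn and P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.
\bibitem{kov} P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{kj} H. Kazemi and V. Jog. Tight information complexity of the coin problem in the broadcast model. arXiv:2608.02776, 2026.
\bibitem{mcleish} D. L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2, 1974.
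\bibitem{mpr} E. Mossel, A. D. Procaccia and M. Z. R\'acz. A smooth transition from powerlessness to absolute power. \emph{J. Artif. Intell. Res.}, 48, 2013.
\bibitem{pitman} J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{J. Combin. Theory Ser. A}, 77, 1997.
\bibitem{sz} R. Salem and A. Zygmund. On lacunary trigonometric series. \emph{Proc. Natl. Acad. Sci. USA}, 33, 1947.
\bibitem{tao} L. Tao, L. Chen, L. Xu and W. Shi. Local differential privacy meets computational social choice -- resilience under voter deletion. In \emph{IJCAI}, pages 3940--3946, 2022. arXiv:2205.00771.
\bibitem{warner} S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.}, 60, 1965.
\bibitem{wz} D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In \emph{STOC}, 2012.
\bibitem{xc} L. Xia and V. Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. In \emph{EC}, 2008.
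\end{thebibliography}

\end{document}
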